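# How much randomness is necessary in weighted trigonometric interpolation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted minimum-norm interpolation recovers a Fourier series with $D$ random, $r$-decaying coefficients from $n$ equidistant samples with expected squared error of order $n^{1-2r}$. For a fixed function it can fail, because high frequencies may alias coherently. We determine how much randomness is needed to prevent this. The coefficients are arbitrary subject to $|\theta_k|\le (k+1)^{-r}$, and the learner may use $b$ random bits. For $1/2<r<1$, the minimax risk over all sampling points and all estimators has order
$$\min\Big\{1,\ n^{1-2r}\big(1+2^{-b}(D/n)^{2-2r}\big)^{1-\frac1{2r}}\Big\}.$$
Thus $2(1-r)\log_2(D/n)+O(1)$ bits are necessary and sufficient for the average-case rate. For every $b$, the optimal order is attained by weighted interpolation on a shifted grid with weight exponent $q=r/2$. The average-case choice $q=r$ loses a polynomial factor when bits are scarce.

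## 1. Introduction

Suppose that an unknown function $f_\theta(x)=\sum_{k=0}^{D-1}\theta_ke^{ikx}$ is observed at $n$ points and fitted with $p$ Fourier features. For $p>n$ there are many interpolants, and a bias towards smoothness selects the one minimizing $\sum_k (k+1)^{2q}|\hat\theta_k|^2$.

Xie, Chou, Rauhut and Ward [1] computed the risk of this estimator for equidistant points and uncorrelated random coefficients of size $(k+1)^{-r}$. For $q=r>1/2$ the risk is $O(n^{1-2r})$, however large $D$ is. They also argued that randomness is necessary, by exhibiting a function with the same decay that vanishes at the sampling points [1, Section 6].

That example concerns one set of points. It leaves open whether better points or a better estimator would remove the difficulty. If they would not, the learner could supply the randomness, in place of assuming it about the target. We therefore ask:

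> *How many random bits does a learner need in order to obtain, for every function with $r$-decaying coefficients, the error that holds on average for random ones? What is the best error with fewer bits?*

### 1.1. Main Contribution and Outline

Theorem 4.1 gives the minimax risk, up to constants depending only on $r$, for every $r>1/2$ and every number of bits. Up to an additive constant, the number of bits needed for the rate $n^{1-2r}$ is
$$2(1-r)\log_2(D/n)\quad(\tfrac12<r<1),\qquad 2\log_2\log(D/n)\quad(r=1),\qquad 0\quad(r>1).$$
Theorem 3.1 gives the worst-case risk of the estimators of [1] on a randomly shifted grid, for all $p$ and $q$. Theorem 3.4 identifies optimal choices of these parameters. For $1/2<r<1$, the orders compare as follows.

| Method | Worst-case risk | $r=3/4$, $D=n^2$ |
|---|---|---|
| Fixed grid, $q=r$, any $p\ge n$ | $D^{2-2r}/n$ | $1$ |
| Best deterministic method (grid, $q=r/2$, $p=D$) | $\min\{1,D^{1-r}/n\}^{2-1/r}$ | $n^{-1/3}$ |
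| Best method with $2(1-r)\log_2(D/n)$ bits | $n^{1-2r}$ | $n^{-1/2}$ |

The main work is the lower bound, which allows arbitrarily clustered points and nonlinear estimators. It rests on a bounded substitute for Gaussian noise (Lemma 4.4), which avoids the logarithm that truncating a Gaussian would cost. Theorem 4.7 treats adaptive sampling, with a loss of $\log_2\log D$ bits. Theorem 4.8 treats several variables.

Section 2 sets up the problem. Section 3 contains the analysis of the estimators and Section 4 the lower bounds. Section 5 returns to the example of [1].

### 1.2. Previous work on worst-case recovery and random bits

The Fourier model goes back to Belkin, Hsu and Xu [2], and its expected risk is studied further in [4, 5]. Li [3] gives deterministic error bounds for weighted interpolation of smooth targets.

In approximation theory, our class is a truncated Korobov class. General sampling theorems [6, 7] give the optimal order for $r>1$. For $r\le1$ the Kolmogorov widths of the untruncated class are not square summable. In that regime, function values are known to be much weaker than general linear measurements for certain Hilbert spaces [8]. We know of no sharp result for our class with $1/2<r\le1$, even for deterministic methods.

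Heinrich, Novak and Pfeiffer [9] study the number of random bits needed for integration. The usual lower bound in that theory runs the algorithm on every seed and applies a deterministic bound. Here that argument yields only half of the necessary bits (Remark 4.3). Random shifts go back to Cranley and Patterson [10]. Lemma 3.3 is a standard type of bound, cf. [11].

Our lower bound uses Assouad's method [13], and its form is that of the minimax risk over a hyperrectangle in Gaussian noise [12]. The idea of writing a zonotope as an average of smaller ones is taken from Heck, Reis and Rothvoss [14]. We combine it with determinantal sampling as in [15] and an inequality of Brascamp and Lieb [16].

We also need pointwise inequalities for exponential sums. The interior one is essentially due to Borwein and Erdélyi [17]. Near the edge of the spectrum we need a weighted relative of the inequalities of Halász and Kós, see [18]. We prove it with a Toeplitz-kernel construction in the spirit of [19].

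## 2. Formulation

Write $[n]=\{0,\dots,n-1\}$, $t_k=(k+1)^{-1}$ and $a_k=t_k^r$. Throughout, $r>1/2$ and $D=\tau n$ with an integer $\tau\ge2$. Constants in $\lesssim$ and $\asymp$ depend only on $r$, and also on the dimension in Theorem 4.8.

**Definition 2.1 (Fourier series with $r$-decaying coefficients).** The target is $f_\theta$, where $\theta$ is an arbitrary element of
$$\Theta=\{\theta\in\mathbb C^D:\ |\theta_k|\le a_k\text{ for all }k\in[D]\}.$$

For a finite set $X$ on the circle, let $F_X=(e^{ikx})_{x\in X,\,k\in[D]}$. The samples on $X$ are $F_X\theta$.

**Definition 2.2 (Methods with $m$ designs).** A method consists of sets $X_s$ of at most $n$ points, measurable estimators $A_s$, and probabilities $w_s$, for $s\in[m]$. Its risk is
$$\sup_{\theta\in\Theta}\ \sum_{s\in[m]}w_s\,\|\theta-A_s(F_{X_s}\theta)\|_2^2 .$$
The infimum over all methods is $\mathcal R(n,m)$. We write $\mathcal R^{\rm ad}(n,m)$ for the infimum when each point may also depend measurably on the values already observed.

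A learner with $b$ random bits has $m\le 2^b$ designs. Deterministic methods have $m=1$.

The *shifted grid* consists of the points $x_j=\frac{2\pi}{n}(j+s/m)$, $j\in[n]$, with $s$ uniform in $[m]$. On it we use the estimator of [1] with the first $p$ features. This is least squares if $p\le n$, and the interpolant minimizing $\sum_{k<p}t_k^{-2q}|\hat\theta_k|^2$ if $p>n$. The case $p=0$ means $\hat\theta=0$. We denote its risk by $\operatorname{risk}_{q,p}$.

The results are expressed through
$$\kappa_u(l)=\sum_{\nu=1}^{l-1}\nu^{-u},\qquad \kappa=\kappa_r(\tau),\qquad \sigma^2=n^{-2r}\Big(1+\frac{\kappa^2}{m}\Big).$$
The order of $\kappa$ is $\tau^{1-r}$ for $r<1$, $\log\tau$ for $r=1$, and $1$ for $r>1$. We will use the elementary estimate
$$\sum_{k\ge0}\min\{a_k,S\}^2\ \asymp\sum_{k\ge0:\ a_k\le S}a_k^2\ \asymp\ \min\{1,S\}^{2-1/r},\qquad S>0. \tag{2.1}$$

## 3. Risk Analysis on the Shifted Grid

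We first treat the under- and overparameterized regimes together. Define
$$\gamma_k=\frac{t_k^{2q}}{\sum_{j<p,\ j\equiv k\ (\mathrm{mod}\ n)}t_j^{2q}}\quad(k<p),\qquad \gamma_k=0\quad(k\ge p).$$

**Theorem 3.1 (Worst-case risk of the weighted estimator).** For all $q\ge0$, $0\le p\le D$ and $m\ge1$,
$$\operatorname{risk}_{q,p}\ \asymp\ n^{1-2r}+\sum_{k<n}(1-\gamma_k)^2a_k^2+\sigma^2\sum_{k<D}\gamma_k^2. \tag{3.1}$$

**Remark 3.2.** The last two terms are the bias and variance of a shrinkage estimator at noise level $\sigma$. Coherent aliasing contributes $n^{-2r}\kappa^2/m$ to $\sigma^2$, so each random bit halves its contribution.

*Proof of Theorem 3.1.* We use the following lemma. All lemmas are proved in Appendix A.

**Lemma 3.3 (Bound for unlimited randomness).** Let $a_*$ be the $2n$-th largest of the $a_k$. For every $m$,
$$\mathcal R(n,m)\ge\mathcal R^{\rm ad}(n,m)\ge na_*^2/160\gtrsim n^{1-2r}.$$

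Let $\omega=e^{2\pi i/m}$. By the discrete Fourier transform, the samples are equivalent to the sums $\sum_\nu\omega^{\nu s}\theta_{c+\nu n}$, $c\in[n]$. The optimization decouples over $c$, and in both regimes
$$\hat\theta_{c+\nu n}=\gamma_{c+\nu n}\sum_{\nu'\in[\tau]}\omega^{(\nu'-\nu)s}\theta_{c+\nu'n}.$$

Suppose first that $\theta$ is supported in $[n]$. Then
$$\|\theta-\hat\theta\|^2=\sum_{c<n}|\theta_c|^2\Big((1-\gamma_c)^2+\sum_{\nu\ge1}\gamma_{c+\nu n}^2\Big).$$
Since $\sum_{\nu\ge1}\gamma_{c+\nu n}\le1-\gamma_c$, the maximum over such $\theta$ lies between the second term of (3.1) and twice that term.

Suppose next that $\theta$ vanishes on $[n]$. Then $\|\theta\|^2\lesssim n^{1-2r}$, and averaging over $s$ gives
$$\mathbb E_s\|\hat\theta\|^2=\sum_{c<n}\Big(\sum_\nu\gamma_{c+\nu n}^2\Big)\sum_{j=1}^m\Big|\sum_{\nu\ge1,\ \nu\equiv j\ (\mathrm{mod}\ m)}\theta_{c+\nu n}\Big|^2 .$$
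This is largest when $\theta_k=a_k$ for all $k\ge n$. Fix $c$, and put $b_\nu=a_{c+\nu n}$ for $1\le\nu<\tau$ and $b_\nu=0$ for $\nu\ge\tau$. Then $T=\sum_\nu b_\nu\asymp n^{-r}\kappa$.

The sum over $j$ is at least $\max\{b_1^2,T^2/m\}$. By monotonicity, the $j$-th inner sum is at most $b_j+T/m$, so the sum over $j$ is at most $2\sum_j b_j^2+2T^2/m$. It therefore has order $\sigma^2$. Hence the maximum of $\mathbb E_s\|\hat\theta\|^2$ has the order of the third term of (3.1).

The upper bound follows from linearity and the triangle inequality. The lower bound follows from the two extremal choices of $\theta$, the inequality $\|\hat\theta\|^2\le2\|\theta-\hat\theta\|^2+2\|\theta\|^2$, and Lemma 3.3. ∎

### 3.1. Choice of the Weight and the Number of Features

We now evaluate (3.1). The proof is in Appendix B.

**Theorem 3.4 (Optimal and suboptimal estimators).**

(a) Least squares with $p=\lfloor\sigma^{-1/r}\rfloor$ has risk $\lesssim\min\{1,\sigma\}^{2-1/r}$.

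(b) The same bound holds for the interpolant with $q=r/2$ and $p=ln$, where $l\ge2$ is the least integer with $\kappa_r(l)\ge\kappa/\sqrt m$. For $m=1$ this means $p=D$.

(c) For $q=r$ and every $p\ge n$, we have $\operatorname{risk}_{r,p}\asymp n^{1-2r}(1+\kappa^2/m)$.

(d) Let $m=1$, $r\le1$, $\sigma\le1$ and $q>r/2$. For every $p\ge n$,
$$\frac{\operatorname{risk}_{q,p}}{\sigma^{2-1/r}}\gtrsim\frac{\kappa_r(\tau)^{1/r}}{\kappa_{2q}(\tau)^{1/(2q)}},$$
and the right side tends to infinity with $\tau$.

**Remark 3.5.** Theorem 4.1 shows that (a) and (b) are optimal. Without randomness, $r/2$ is therefore the largest exponent for which interpolation on the grid has the optimal order when $r\le1$. Larger exponents assign too much of the aliased signal to the low frequencies.

## 4. Risk Analysis for Arbitrary Sampling Points and the Amount of Randomness

No other choice of points or estimator improves on Theorem 3.4(a, b).

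**Theorem 4.1 (Minimax risk).** For all $r>1/2$, $n\ge1$, $\tau\ge2$ and $m\ge1$,
$$\mathcal R(n,m)\ \asymp\ \min\{1,\sigma\}^{2-1/r}=\min\Big\{1,\ n^{1-2r}\Big(1+\frac{\kappa^2}{m}\Big)^{1-\frac1{2r}}\Big\}. \tag{4.1}$$

Setting $m=2^b$ answers the first question of the introduction.

**Corollary 4.2 (Number of random bits).** Risk $O(n^{1-2r})$ is attained with $\lceil2\log_2\kappa\rceil$ bits. Conversely, if a nonadaptive method with $b$ bits has risk at most $An^{1-2r}$ and $n\ge n_0(r,A)$, then $b\ge2\log_2\kappa-C(r,A)$.

**Remark 4.3.** Sampling on all designs and averaging the estimates shows that $\mathcal R(n,m)\ge\mathcal R(mn,1)$. For $r<1$, even the sharp deterministic bound turns this only into the requirement $m\gtrsim\kappa$. The true requirement is $m\gtrsim\kappa^2$. To prove it, we use a perturbation that looks like noise on each design separately.

*Proof of Theorem 4.1.* The upper bound is Theorem 3.4(a). For $r>1$ we have $\sigma\asymp n^{-r}$, and Lemma 3.3 gives the lower bound. For $r\le1$ we use three lemmas.

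A standard Gaussian vector in a subspace has coordinates of standard deviation $\sqrt{\ell_k}$, where the $\ell_k$ are the diagonal entries of the projection. Its law changes little under short translations. The first lemma keeps this property while bounding every coordinate. We write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma 4.4 (Bounded noise).** Let $P$ be the orthogonal projection onto a subspace $E\subset\mathbb R^N$, and let $\ell_k=\|Pe_k\|^2$. Let $u_j\in E$ be finitely many vectors, with probabilities $v_j$. There is a random vector $\zeta\in\mathbb R^N$ with $|\zeta_k|\le2\sqrt{\ell_k}$ for all $k$ and
$$\sum_jv_j\,\mathrm{TV}(P\zeta,\,P\zeta+u_j)\le2\Big(\sum_jv_j\|u_j\|^2\Big)^{1/2}.$$

Given weights $\mu_k>0$, put $M=\operatorname{diag}(\sqrt{\mu_k})$. Let $P_X$ be the orthogonal projection onto $(\ker F_XM)^\perp$, and define the *leverage scores* $\ell_k(X)=\|P_Xe_k\|^2$. The next lemma uses no property of the Fourier system or of the sequence $a_k$.

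**Lemma 4.5 (From leverage scores to risk).** Suppose that positive numbers $\mu_k,\lambda_k$ satisfy
$$\ell_k(X)\le|X|\,\lambda_k\quad\text{and}\quad\mu_k\lambda_k\le a_k^2\qquad\text{for all }k\text{ and all finite }X. \tag{4.2}$$
Then $\mathcal R(n,m)\ge\frac1{64}\sum_{k\in B}a_k^2$, where
$$B=\Big\{k:\ a_k\le\frac{\sqrt{\mu_k/\lambda_k}}{48\,n\sqrt m}\Big\}.$$

**Lemma 4.6 (Leverage scores at arbitrary points).** Let $1/2<r\le1$, $\Lambda_k=\sum_{j=k}^{D-1}a_j$ and $\mu_k=a_k\Lambda_k$. There is $C_1=C_1(r)$ such that $\ell_k(X)\le C_1|X|\,a_k/\Lambda_k$ for all $k$ and $X$.

Multiplying all weights by a constant does not change $P_X$. Thus (4.2) holds with
$$\mu_k=a_k\Lambda_k/C_1,\qquad \lambda_k=C_1a_k/\Lambda_k .$$
For $k<n$ we have $\sqrt{\mu_k/\lambda_k}\ge\Lambda_n/C_1\gtrsim n^{1-r}\kappa$. So $B$ contains every $k<n$ with $a_k\le cS$, where $S=n^{-r}\kappa/\sqrt m$ and $c=c(r)>0$.

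Also $\sum_{k\ge n}a_k^2\lesssim n^{1-2r}$. Lemmas 3.3 and 4.5 and (2.1) now give
$$\mathcal R(n,m)\gtrsim n^{1-2r}+\sum_{k\ge0:\ a_k\le cS}a_k^2\gtrsim n^{1-2r}+\min\{1,S\}^{2-1/r}.$$
Since $\sigma^2=n^{-2r}+S^2$, this proves (4.1). ∎

### 4.1. Adaptive Sampling

An adaptive learner might try to extract randomness from the observed values. The next theorem shows that this saves at most $\log_2\log D+O(1)$ bits. It is proved in Appendix B.

**Theorem 4.7 (Adaptive methods).** In the setting of Theorem 4.1,
$$\mathcal R^{\rm ad}(n,m)\gtrsim\min\Big\{1,\ n^{1-2r}\Big(1+\frac{\kappa^2}{m\log D}\Big)^{1-\frac1{2r}}\Big\}.$$

### 4.2. Several Variables

The same law holds for symmetric spectra in every dimension. Here $|k|$ denotes the maximum norm. The proof is again in Appendix B.

**Theorem 4.8 (Minimax risk on the torus).** Let $1/2<r<1$ and $d\ge1$. Replace $[D]$ by $\Gamma=\{k\in\mathbb Z^d:|k|<L\}$, and let $a_k=(1+|k|)^{-rd}$. If $D=|\Gamma|\ge2n$, then (4.1) holds for sampling on the $d$-dimensional torus, with $\kappa=(D/n)^{1-r}$.

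## 5. Discussion on Deterministic Methods

The example in [1] has coefficients of modulus exactly $a_k$. For $m=1$, our lower bound holds on this smaller class too.

Fix a set $X$ of $n$ points, and let $h\in\Theta$ have maximal norm subject to $F_Xh=0$. Half the difference of two elements of $\Theta$ lies in $\Theta$. So returning the least-norm element of $\Theta$ consistent with the data has error at most $2\|h\|$. It follows that $\|h\|^2\ge\mathcal R(n,1)/4$.

Choose $c_k\in\mathbb C$ perpendicular to $h_k$ in the plane, with $|c_k|^2=a_k^2-|h_k|^2$. The vectors $c+h$ and $c-h$ have moduli exactly $a_k$ and the same samples. Every estimator has squared error at least $\|h\|^2$ on one of them. In particular, for $r<1$ and $n\le D^{1-r}$, the worst-case error is bounded below by a positive constant wherever the points are placed.

For an adaptive deterministic method, take $X$ to be the points queried on the zero function. The method cannot distinguish $h$ from $-h$. This classical argument gives $\mathcal R^{\rm ad}(n,1)\asymp\mathcal R(n,1)$, with no logarithm.

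## 6. Conclusion and Outlook

For $1/2<r\le1$ and $D/n\to\infty$, no deterministic method reaches the average-case rate of weighted trigonometric interpolation. A random shift of the grid does, and among nonadaptive methods it uses every budget of random bits optimally, up to constants in the risk. The weight $q=r/2$ is suitable for every budget.

We do not know whether the logarithm in Theorem 4.7 can be removed for all $m$. We also do not know whether (4.1) holds for exactly prescribed moduli when $m$ is large. Since Lemma 4.5 applies to any feature system, a natural next case is mixed smoothness, where lattices would replace the grid.

## Appendix A. Proof of Lemmas

We identify $\mathbb C^D$ with $\mathbb R^{2D}$ when convenient. The real directions $e_k$ and $ie_k$ then have the same leverage score.

### Proof of Lemma 3.3

On the $2n$ coordinates with the largest $a_k$, put $\theta=a_*\xi/\sqrt2$ with $\xi$ uniform on $[-1,1]^{4n}$. Set the other coordinates to zero.

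Fix $s$. Apply Gram–Schmidt to the measurements, granting extra ones if some are redundant. We may then assume that the method sees $\langle\xi,o_j\rangle$ for $j\le2n$, where the $o_j$ are orthonormal and each is determined by the earlier outcomes. Complete them measurably to an orthonormal basis, as a function of these $2n$ outcomes. The resulting coordinate map on $\mathbb R^{4n}$ preserves the norm and the standard Gaussian measure. Hence it preserves Lebesgue measure.

The first $2n$ coordinates lie in a ball of squared radius $4n$, and they determine the estimate $\hat\xi$. If $\|\xi-\hat\xi\|^2\le n/40$, the other $2n$ coordinates lie in a ball of squared radius $n/40$ determined by the first ones.

A ball of radius $R$ in $\mathbb R^{2n}$ has volume at most $(e\pi R^2/n)^n$. So this event has volume at most $(e^2\pi^2/10)^n<16^n/2$. Therefore $\mathbb E\|\xi-\hat\xi\|^2\ge n/80$. Rescale and average over $s$. ∎

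### Proof of Lemma 4.4

We may assume $\sum_jv_j\|u_j\|^2>0$. Set $\zeta_k=0$ when $\ell_k=0$, and discard these indices. The unit vectors $\phi_k=Pe_k/\sqrt{\ell_k}$ satisfy $\sum_k\ell_k\phi_k\phi_k^T=I$ on $E$. All operators below act on $E$.

*Step 1: an average of zonotopes.* Include each $k$ in a set $S$ independently with probability $\ell_k$, and let $G_S=\sum_{k\in S}\phi_k\phi_k^T$. Every minor of $G_S$ is affine in each inclusion indicator, because the summands have rank one. Hence
$$\mathbb E\det G_S=1,\qquad \mathbb E\operatorname{adj}G_S=I .$$
So $\mathbb Q(S)=\mathbb P(S)\det G_S$ is a probability distribution, supported on sets with $G_S$ invertible. Adjugates of positive semidefinite matrices are positive semidefinite, and thus
$$\mathbb E_{\mathbb Q}\,G_S^{-1}\preceq I. \tag{A.1}$$
In the same way,
$$\mathbb Q(k\in S)=\ell_k\det\big(I+(1-\ell_k)\phi_k\phi_k^T\big)\le2\ell_k .$$
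Let $Z_S=\sum_{k\in S}[-\phi_k,\phi_k]$, and form the Minkowski average $Z=\sum_S\mathbb Q(S)Z_S$. Then
$$Z=\sum_k\mathbb Q(k\in S)[-\phi_k,\phi_k]\ \subset\ P\Big(\prod_k\big[-2\sqrt{\ell_k},2\sqrt{\ell_k}\big]\Big). \tag{A.2}$$

*Step 2: a Dirichlet eigenvalue.* Let $\Sigma=\sum_jv_ju_ju_j^T+\varepsilon I$, with $\varepsilon>0$ so small that $\operatorname{tr}\Sigma\le\frac43\sum_jv_j\|u_j\|^2$. For a convex body $\Omega\subset E$, define
$$\mathcal D(\Omega)=\min\Big\{\int\langle\Sigma\nabla\psi,\nabla\psi\rangle:\ \psi\in H_0^1(\operatorname{int}\Omega),\ \|\psi\|_2=1\Big\}.$$
We claim that $\mathcal D(Z_S)\le3\operatorname{tr}(\Sigma G_S^{-1})$ when $G_S$ is invertible.

Since $\pi^2/4<3$, there is a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$ and $\int\chi'^2\le3$. Let $\Psi=\chi^{\otimes S}$. Let $\psi^2$, with $\psi\ge0$, be the density of $\sum_{k\in S}\eta_k\phi_k$ when $\eta$ has density $\Psi^2$. It has compact support in the interior of $Z_S$.

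Any $u\in E$ equals $\sum_{k\in S}\beta_k\phi_k$ with $\beta_k=\langle G_S^{-1}u,\phi_k\rangle$, and $\|\beta\|^2=u^TG_S^{-1}u$. Hellinger distance does not increase under a measurable map, so
$$\|\psi(\cdot-u)-\psi\|_2^2\le\|\Psi(\cdot-\beta)-\Psi\|_2^2\le\|\partial_\beta\Psi\|_2^2\le3\,u^TG_S^{-1}u .$$
The last step uses $\int\chi\chi'=0$. Taking difference quotients shows that $\psi\in H_0^1$ and $\|\partial_u\psi\|_2^2\le3u^TG_S^{-1}u$. Expanding $\Sigma$ in an eigenbasis proves the claim.

*Step 3: the noise.* By Brascamp and Lieb [16, Section 6], the first Dirichlet eigenvalue of the Laplacian is convex under Minkowski combinations of convex bodies. After the change of variables $\Sigma^{-1/2}$, this says
$$\mathcal D((1-t)\Omega_0+t\Omega_1)\le(1-t)\mathcal D(\Omega_0)+t\,\mathcal D(\Omega_1),\qquad 0\le t\le1 .$$
By induction, Step 2 and (A.1),
$$\mathcal D(Z)\le3\operatorname{tr}\Sigma\le4\sum_jv_j\|u_j\|^2 .$$
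Let $\psi$ attain $\mathcal D(Z)$, and let $Y$ have density $\psi^2$. By (A.2), $Y=P\zeta$ for some $\zeta$ in the required box. Choose the one of least norm.

By Cauchy–Schwarz,
$$\mathrm{TV}(Y,Y+u)\le\|\psi(\cdot-u)-\psi\|_2\le\|\partial_u\psi\|_2 .$$
Hence $\sum_jv_j\mathrm{TV}(Y,Y+u_j)\le\mathcal D(Z)^{1/2}$. ∎

### Proof of Lemma 4.5

Assume $B\ne\emptyset$. Fix a method and let $X=\bigcup_sX_s$, so that $|X|\le mn$. Put $\delta=1/(12\sqrt{mn})$ and
$$u_{s,k}=\frac{a_k}{\delta\sqrt{\mu_k}}P_{X_s}e_k,\qquad s\in[m],\ k\in B .$$
These vectors lie in the range of $P_X$. By (4.2),
$$\|u_{s,k}\|\le12\,n\sqrt m\,a_k\sqrt{\lambda_k/\mu_k}\le1/4 .$$
Apply Lemma 4.4 to $P_X$ and these vectors, with probabilities proportional to $w_sa_k^2$. The resulting $\zeta\in\mathbb C^D$ satisfies $|\zeta_k|\le3\sqrt{mn\lambda_k}$. Therefore $\delta\sqrt{\mu_k}|\zeta_k|\le a_k/4$.

Take independent uniform signs $\epsilon_k$, independent of $\zeta$, and set
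$$\theta=\frac12\sum_{k\in B}\epsilon_ka_ke_k+\delta M\zeta. \tag{A.3}$$
Then $\theta\in\Theta$, and $\epsilon_k\operatorname{Re}\theta_k\ge a_k/4$ for $k\in B$.

Fix $s$, $k$ and all signs other than $\epsilon_k$. The samples on $X_s$ depend on $\zeta$ only through $P_X\zeta$. Changing $\epsilon_k$ from $-1$ to $1$ has the same effect on them as adding $u_{s,k}$ to $P_X\zeta$. Hence
$$\mathbb P\big(\epsilon_k\operatorname{Re}\hat\theta_k\le0\big)\ge\tfrac12\big(1-\mathrm{TV}(P_X\zeta,\,P_X\zeta+u_{s,k})\big).$$
On this event, $|\hat\theta_k-\theta_k|\ge a_k/4$. By Lemma 4.4, the weighted average of the total variation distances is at most $1/2$. So the mean squared error under the prior (A.3) is at least $\frac1{16}\cdot\frac14\sum_{k\in B}a_k^2$. ∎

### Proof of Lemma 4.6

In this proof, $n$ denotes $|X|$. Let $\mathcal G$ be the translation-invariant space of sequences $g(j)=\sum_{x\in X}c_xe^{ijx}$. The range of $P_X$ consists of the vectors $(\sqrt{\mu_j}\,\overline{g(j)})_j$, so
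$$\ell_k(X)=\sup_{g\in\mathcal G}\frac{\mu_k|g(k)|^2}{\sum_j\mu_j|g(j)|^2}. \tag{A.4}$$
We need one estimate in the interior of the spectrum and one near its edge.

**Lemma A.1 (Interior estimate).** In any dimension $d$, for $g\in\mathcal G$ and integers $K\ge1$,
$$|g(k)|^2\le nK^{-d}\sum_{|j-k|<K}|g(j)|^2 .$$

*Proof.* The orthogonal projection onto the restriction of $\mathcal G$ to $[K]^d$ has trace at most $n$. So one of its diagonal entries is at most $nK^{-d}$. Translate the corresponding index to $k$. ∎

**Lemma A.2 (Edge estimate).** For integers $1\le K\le N$, there is $H(x)=\sum_{-K<\nu<N}H_\nu e^{i\nu x}$ with $H=1$ on $X$ and
$$\sum_\nu|H_\nu|^2\lesssim\frac n{\sqrt{KN}},\qquad\sum_{|\nu|\ge L}|H_\nu|^2\lesssim\frac n{\sqrt{LN}}\quad(1\le L\le N).$$

*Proof.* Let $\eta>0$ be a small absolute constant, fixed in Step 4. If $n\ge\eta N$, take $H=1$. Otherwise write $X=\{x_1,\dots,x_n\}$ and $z_j=e^{ix_j}$.

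Norms on the circle are normalized, and $\Delta_hF=F(\cdot+h)-F$. Averaging Parseval's identity over $0\le h\le2/L$ gives
$$\sum_{|\nu|\ge L}|F_\nu|^2\le2\|F\|_\infty\sup_{0\le h\le2/L}\|\Delta_hF\|_1. \tag{A.5}$$

*Step 1: a scale for each point.* Put $\alpha_j=\rho_jz_j$, and maximize
$$\sum_{j,k}\log|1-\alpha_j\bar\alpha_k|+(\eta N-n)\sum_j\log\rho_j$$
over $\rho\in(0,1)^n$. A maximum exists, because the expression tends to $-\infty$ at the boundary. Define the positive harmonic function
$$W(z)=\sum_k\operatorname{Re}\frac{1+z\bar\alpha_k}{1-z\bar\alpha_k}=\sum_k\frac{1-|z\alpha_k|^2}{|1-z\bar\alpha_k|^2}.$$
Then $W(0)=n$, and the critical point equations read $W(\alpha_j)=\eta N$ for all $j$.

For $|z|=1$, let $\alpha_j$ be nearest to $z$. Then for all $k$,
$$|1-\alpha_j\bar\alpha_k|\le|1-z\bar\alpha_k|+|z-\alpha_j|\le2|1-z\bar\alpha_k| .$$
Hence $W(z)\le4W(\alpha_j)=4\eta N$.

Let $J_j$ be the open arc of half-length $2(1-\rho_j)$ centered at $x_j$. On $J_j$ we have $|z-\alpha_j|\le3(1-|\alpha_j|)$, so the nontangential maximal function of $W$ is at least $\eta N$ there. Its weak type $(1,1)$ bound [20, Chapter I] gives
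$$\Big|\bigcup_jJ_j\Big|\lesssim\frac n{\eta N}. \tag{A.6}$$

*Step 2: an analytic function vanishing on $X$.* Fix a smooth positive function on the circle that is at least $|1-z|$, with equality for $\operatorname{Re}z\le0$. Let $O$ be the outer function with this modulus. It is smooth and zero-free on the closed disc. Put
$$G_*=(1-z)/O,\qquad U_*=-z\bar O/O .$$
On the circle, $|U_*|=1$, $G_*=U_*\bar G_*$ and $|G_*|\le1$. Moreover, $|G_*|=1$ for $\operatorname{Re}z\le0$.

Let $G_j$ and $U_j$ be the compositions of $G_*$ and $U_*$ with
$$z\mapsto\frac{\bar z_jz-\rho_j}{1-\rho_j\bar z_jz}.$$
This disc automorphism sends $z_j$ to $1$, and it sends the complement of $J_j$ into $\{\operatorname{Re}z\le0\}$. The modulus of its derivative on the circle is the $j$-th term of $W$.

Thus $G=\prod_jG_j$ is analytic, vanishes on $X$, and satisfies $|G|\le1$, with equality outside $\bigcup_j J_j$. With $U=\prod_jU_j$ we have $G=U\bar G$. Also $|U'|\le C_0W$, where $C_0$ is absolute and independent of $\eta$.

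*Step 3: regularity of $G$.* We have $|G_j'(x)|\lesssim(1-\rho_j)/\sin^2\frac{x-x_j}2$. Integrate along the arc from $x$ to $x+h$ that avoids $x_j$, and use the formula for a difference of cotangents. This gives
$$|\Delta_hG_j(x)|\lesssim\frac{(1-\rho_j)|h|}{\operatorname{dist}(x,x_j)\operatorname{dist}(x+h,x_j)} .$$
Let $I$ be a component of $\bigcup_jJ_j$, containing $n_I$ of the points. Let $G_I$ be the product of the corresponding factors. If $y$ is the smaller of the distances from $x$ and $x+h$ to $I$, then
$$|\Delta_hG_I(x)|\lesssim\min\{1,\ |h|\,n_I|I|/y^2\}.$$
Integrating, $\|\Delta_hG_I\|_1\lesssim|I|+\sqrt{|h|\,n_I|I|}$. Sum over $I$, using Cauchy–Schwarz and (A.6):
$$\|\Delta_hG\|_1\lesssim n/N+n\sqrt{|h|/N}. \tag{A.7}$$

Let $V$ be the Fejér mean of $G$ of degree $K-1$. Then $|V|\le1$, and $V$ also satisfies (A.7). Integrating (A.7) against the Fejér kernel gives $\|G-V\|_1\lesssim n/\sqrt{KN}$. Consider
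$$H^0=1-G\bar V=(1-|G|^2)+G\,\overline{(G-V)} .$$
It is bounded by $2$, satisfies (A.7), and has $\|H^0\|_1\lesssim n/\sqrt{KN}$. By Parseval's identity and (A.5), it obeys both estimates of the lemma. It remains to remove its frequencies $\ge N$.

*Step 4: truncation.* Let $\mathcal A\subset L^2$ consist of the functions with spectrum in $(-\infty,-K]$. Let $\mathcal B$ consist of the functions $\bar Ub$ such that $b$ has spectrum in $[N,\infty)$.

We have $\|U'\|_\infty\le4C_0\eta N$. If $\eta$ is small enough, Jackson's theorem gives a trigonometric polynomial $T$ of degree at most $N$ with $\|U-T\|_\infty\le1/2$. For $a\in\mathcal A$ and $\bar Ub\in\mathcal B$,
$$|\langle a,\bar Ub\rangle|=|\langle(U-T)a,b\rangle|\le\tfrac12\|a\|_2\|b\|_2 .$$
So $\mathcal A+\mathcal B$ is closed, and $\|b\|_2\le2\|a+\bar Ub\|_2$.

Let $R=a+\bar Ub$ be the orthogonal projection of $\bar V$ onto $\mathcal A+\mathcal B$. Since $\bar V\perp\mathcal A$, we have $\|R\|_2^2=\langle U\bar V,b\rangle$. Consequently,
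$$\|R\|_2^2\le4\sum_{\nu\ge N}|(U\bar V)_\nu|^2\lesssim n/N .$$
The last bound follows from (A.5), from (A.7) for $V$, and from $\|U'\|_1\le C_0n$.

Put $Q=G(\bar V-R)$. Since $\bar V-R\perp\mathcal A$ and $G$ is analytic, the spectrum of $Q$ lies above $-K$. Since $\bar V-R\perp\mathcal B$ and $Q=\bar G\cdot U(\bar V-R)$, it lies below $N$. So $Q$ is a trigonometric polynomial.

Near $x_j$, the function $Q(x)/(x-x_j)$ is square integrable, because $G$ is smooth and vanishes at $x_j$. Hence $Q(x_j)=0$. The function $H=1-Q=H^0+GR$ has all the required properties. ∎

We return to Lemma 4.6. Shift the indices so that $1\le k\le D$ and $a_k=k^{-r}$. By (A.4), we must show that
$$\Lambda_k^2|g(k)|^2\lesssim n\sum_{j=1}^Da_j\Lambda_j|g(j)|^2,\qquad g\in\mathcal G. \tag{A.8}$$

*Case $k>D/4$.* Put $k'=D+1-k$, so that $\Lambda_k\le4k'D^{-r}$. Apply Lemma A.1 with $K=\lceil k'/4\rceil$. All indices $j$ that occur lie in $[1,D]$ and satisfy $a_j\Lambda_j\ge\frac34k'D^{-2r}$. This gives (A.8).

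*Case $k\le D/4$.* Fix $\beta=(r+1/2)/2$, so that $1/2<\beta<r$. Let $N$ range over those of $k,2k,4k,\dots$ that are at most $D/4$. Apply Lemma A.2 with $K=k$. Summation over dyadic $L$ gives
$$\sum_\nu(k+|\nu|)^\beta|H_\nu|^2\lesssim nN^{\beta-1}.$$
Since $H=1$ on $X$, we have $g(k)=\sum_\nu H_\nu g(k+\nu)$. By Cauchy–Schwarz,
$$N^{1-\beta}|g(k)|^2\lesssim n\sum_{1\le j<2N}j^{-\beta}|g(j)|^2 .$$
Multiply by $N^{\beta-r}\Lambda_{2N}$ and sum over $N$. Because $\sum_{N>j/2}N^{\beta-r}\Lambda_{2N}\lesssim j^{\beta-r}\Lambda_j$, we obtain
$$\Big(\sum_NN^{1-r}\Lambda_{2N}\Big)|g(k)|^2\lesssim n\sum_{j=1}^D a_j\Lambda_j|g(j)|^2 .$$
The blocks $[N,8N)$ cover $[k,D]$, so $\Lambda_k\le7\sum_NN^{1-r}$. The blocks $[2N,4N)$ are disjoint subsets of $[1,D]$, so $\Lambda_{2N}\ge\frac12\sum_{N'\ge N}N'^{\,1-r}$. Therefore
$$\sum_NN^{1-r}\Lambda_{2N}\ge\frac14\Big(\sum_NN^{1-r}\Big)^2\gtrsim\Lambda_k^2,$$
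and (A.8) follows. ∎

## Appendix B. Proof of Theorems

### Proof of Theorem 3.4

Since $\sigma\ge n^{-r}$, the first term of (3.1) is at most $\min\{1,\sigma\}^{2-1/r}$.

(a) Here $p\le n$, and $\gamma_k$ is the indicator of $a_k\ge\sigma$. The other two terms of (3.1) total at most $\sum_k\min\{a_k,\sigma\}^2$. Apply (2.1).

(b) By the choice of $l$, we have $\kappa_r(l)\asymp1+\kappa/\sqrt m$. So $T_c=\sum_{\nu=1}^{l-1}a_{c+\nu n}\asymp\sigma$ for every $c\in[n]$. If $k<p$ and $k\equiv c\pmod n$, then $\gamma_k=a_k/(a_c+T_c)$. Hence
$$(1-\gamma_c)a_c\lesssim\min\{a_c,\sigma\},\qquad\sigma\gamma_k\lesssim\min\{a_k,\sigma\}.$$
Apply (2.1) again.

For (c) and (d), observe that if $p\ge n$ and $k<n$, then
$$\gamma_k^{-1}-1\le\Big(\frac{k+1}n\Big)^{2q}\kappa_{2q}(\tau). \tag{B.1}$$

(c) For $q=r$ we have $\kappa_{2r}(\tau)\lesssim1$. By (B.1), the second term of (3.1) is $O(n^{1-2r})$, and $\gamma_k\gtrsim1$ for $k<n$. Also $\sum_k\gamma_k^2\le\sum_k\gamma_k=n$. So the risk has order $n\sigma^2$.

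(d) Let $K=n\,\kappa_{2q}(\tau)^{-1/(2q)}$. Monotonicity of the $\ell_u$ quasi-norms and $\sigma\le1$ give
$$1\le\kappa_{2q}(\tau)^{1/(2q)}\le\kappa^{1/r}\le n .$$
So $1\le K\le n$. By (B.1), $\gamma_k\ge1/2$ whenever $k+1\le K$, and thus the risk is $\gtrsim\sigma^2K$. The claimed bound follows from $n\sigma^{1/r}\ge\kappa^{1/r}$. Its divergence follows from the orders of $\kappa_u(\tau)$ for $u<1$, $u=1$ and $u>1$. ∎

### Proof of Theorem 4.7

Assume (4.2), and define $B$ as in Lemma 4.5 with $m\log D$ in place of $m$. We show that $\mathcal R^{\rm ad}(n,m)\ge\frac1{128}\sum_{k\in B}a_k^2$. The proof of Theorem 4.1 then applies unchanged.

Let $t=\sqrt{2\log(32D)}$, so that $t\le4\sqrt{\log D}$. Define $\theta$ by (A.3), now with $\zeta$ standard Gaussian in $\mathbb R^{2D}$ and $\delta=1/(6t\sqrt{mn})$. Extend the sampling and estimation rules measurably to all data, if necessary.

Run all $m$ rules on $\theta$, one after another. Let $X$ be the set of all queried points, and define $\tilde\theta$ by replacing $\zeta$ with $P_X\zeta$ in (A.3). Then $F_X\tilde\theta=F_X\theta$. So every rule behaves on $\tilde\theta$ exactly as it does on $\theta$.

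*The vector $\tilde\theta$ is usually admissible.* Condition on the signs. By Gram–Schmidt, the run reveals $\zeta$ along an orthonormal basis $(o_j)$ of the range of $P_X$, with each $o_j$ determined by the earlier outcomes. Given the past, $\langle\zeta,o_j\rangle$ is standard normal. For $e\in\{e_k,ie_k\}$,
$$\langle P_X\zeta,e\rangle=\sum_j\langle\zeta,o_j\rangle\langle o_j,e\rangle,\qquad\sum_j\langle o_j,e\rangle^2=\ell_k(X)\le mn\lambda_k .$$
The exponential martingale bound shows that $|\langle P_X\zeta,e\rangle|>t\sqrt{mn\lambda_k}$ has probability at most $2e^{-t^2/2}$.

By a union bound over the $2D$ directions, with probability at least $7/8$ we have $\delta\sqrt{\mu_k}|(P_X\zeta)_k|\le a_k/4$ for all $k$. On this event $\mathcal E$, we have $\tilde\theta\in\Theta$ and $\epsilon_k\operatorname{Re}\tilde\theta_k\ge a_k/4$ for $k\in B$.

*A single rule cannot find the signs.* Fix $s$, $k\in B$ and the other signs. Rule $s$ observes $\delta^{-1}M^{-1}\theta$ along orthonormal directions chosen from the earlier outcomes. These directions span the range of $P_{X_s}$. Changing $\epsilon_k$ shifts the mean of this Gaussian vector by $a_ke_k/(\delta\sqrt{\mu_k})$.

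By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most
$$\frac{a_k^2\,n\lambda_k}{2\delta^2\mu_k}=\frac{18\,t^2mn^2a_k^2\lambda_k}{\mu_k}\le\frac18 .$$
Pinsker's inequality bounds their total variation distance by $1/4$. So $\epsilon_k\operatorname{Re}\hat\theta_k\le0$ with probability at least $3/8$.

With probability at least $1/8$, this event and $\mathcal E$ both occur, and then $|\hat\theta_k-\tilde\theta_k|\ge a_k/4$. Sum over $k\in B$ and average over $s$. ∎

### Proof of Theorem 4.8

The decreasing rearrangement of $(a_k)_{k\in\mathbb Z^d}$ is comparable to $(j+1)^{-r}$. So (2.1) holds with sums over $\mathbb Z^d$, and Lemma 3.3 holds with the same proof.

*Lower bound.* Put $k'=L-|k|$ and
$$\mu_k=4^{-d}L^{-2rd}k'^{\,d},\qquad\lambda_k=4^dk'^{-d}.$$
Apply Lemma A.1 with $K=\lceil k'/2\rceil$. The indices $j$ that occur lie in $\Gamma$ and satisfy $\mu_j\ge2^{-d}\mu_k$. By (A.4), $\ell_k(X)\le|X|\lambda_k$. Also $\mu_k\lambda_k=L^{-2rd}\le a_k^2$, so (4.2) holds.

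For $|k|\le L/2$ we have $\sqrt{\mu_k/\lambda_k}\gtrsim D^{1-r}$. The other indices in $\mathbb Z^d$ satisfy $\sum_{|k|>L/2}a_k^2\lesssim D^{1-2r}\lesssim n^{1-2r}$. Lemmas 3.3 and 4.5 therefore give
$$\mathcal R(n,m)\gtrsim n^{1-2r}+\min\Big\{1,\frac{D^{1-r}}{n\sqrt m}\Big\}^{2-1/r},$$
which is the lower bound in (4.1).

*Upper bound.* Let $n_1=\lfloor n^{1/d}\rfloor$ and $m_1=\lfloor m^{1/d}\rfloor$. Use the product of $d$ independently shifted grids with these parameters. If $|k|\le n_1/2$ and $a_k\ge\sigma$, estimate $\theta_k$ by the mean of $f_\theta(x)e^{-ik\cdot x}$ over the grid. Estimate all other coefficients by zero.

For a retained $k$, the mean squared error is
$$\sum_{\mathcal C}\Big|\sum_{\nu\in\mathcal C\setminus\{0\}}\theta_{k+n_1\nu}\Big|^2,$$
where $\mathcal C$ runs over the classes of $\mathbb Z^d$ modulo $m_1$, and $\theta$ is zero outside $\Gamma$. For $\nu\ne0$ we have $a_{k+n_1\nu}\lesssim n^{-r}|\nu|^{-rd}$.

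Choose in each class a representative $\nu_0$ with $|\nu_0|\le m_1/2$. The squared terms from the nonzero representatives total $O(n^{-2r})$. Any other member $\nu_0+m_1j$ has norm at least $m_1|j|/2$, and contributes only if $|j|\lesssim L/(m_1n_1)$. These terms sum to $O(D^{1-r}/(mn))$ in each class.

The mean squared error is thus $O(\sigma^2)$ for each retained coefficient. The risk is $\lesssim n^{1-2r}+\sum_k\min\{a_k,\sigma\}^2$, and (2.1) completes the proof. ∎
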